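# A SHORT PROOF OF CHI'S SERIES EXPANSION FOR NONNEGATIVE INFINITELY DIVISIBLE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a nonnegative infinitely divisible random variable with no drift and with a Lévy density of infinite integral. Chi (2012) expanded the density of $X$ beyond a level $r>0$ in a series of integrals that involve only the Lévy density and the density of $X$ on $(0,r]$. He then based an exact sampler on the series. We show that the expansion is an instance of the law of total probability: delete the jumps of $X$ in size-biased order, and split according to the number of deletions needed to bring their sum to $r$ or below. The proof uses no iteration of an integral equation and no remainder estimate, and it makes Chi's hypothesis of local boundedness unnecessary. It also identifies his sampler as ordinary rejection sampling of the deleted jumps and the sum that remains.

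*Keywords:* infinitely divisible; size-biased permutation; Mecke formula; rejection sampling

2020 Mathematics Subject Classification: Primary 60E07; Secondary 60G55, 65C10

## 1. Introduction

A nonnegative infinitely divisible (i.d.) random variable $X$ without drift is the sum of the points of a Poisson process, called its jumps. When there are infinitely many jumps, $X$ cannot be simulated by adding them up. Chi [2] showed that exact sampling of $X$ can nevertheless be reduced to exact sampling of $X$ given $X\le r$, for a single $r>0$. The reduction rests on his main result [2, Theorem 3.1], a series expansion of the density of $X$ on $(r,\infty)$. Later samplers for truncated Lévy measures use first passage or renewal decompositions in time instead [3, 4, 5]. We are not aware of another proof of the expansion in the literature.

The proof in [2] quotes Steutel's integral equation for the density [12] and iterates it by induction. It then controls the remainder by a change of variables, a comparison with a random walk, and an exponential Markov inequality. The remainder bound requires the density to be locally bounded, and a separate section of [2] supplies a criterion for this. A further calculation matches the output of the sampler with the series, term by term.

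Our proof comes from asking what the terms of the series count. Delete the jumps one at a time, each time choosing a remaining jump with probability proportional to its size. Every jump is eventually deleted, so after a finite number $N$ of deletions the remaining sum is at most $r$. The term of index $k$ in Chi's series turns out to be the contribution of the event $\{N=k\}$. The series therefore has the right sum because $N$ is finite.

Size-biased deletion is a classical device. It goes back to McCloskey [7], and the joint law of a fixed number of deleted jumps is due to Perman, Pitman and Yor [9, Theorem 2.1]. Pitman [10, Section 3] explains how the first deletion interprets the integral equation. Our Lemma 3.1 is a stopped form of the formula in [9], proved by the same Palm calculation. Stopping when the leftover mass falls below a threshold also appears in Arbel, De Blasi and Prünster [1], for the normalized weights of the Pitman–Yor process. The contribution of this note is to recognize the stopped law in Chi's series and in his algorithm, and to prove both from it.

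Section 2 proves the one identity on Poisson processes that we need. Section 3 proves the expansion. In Section 4 we deduce the correctness of the sampler, and we check that the dominating functions it requires always exist. No result of [2] is used.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\varphi:\mathbb R\to[0,\infty)$ is a Borel function that vanishes on $(-\infty,0]$ and satisfies
$$\int(1\wedge t)\varphi(t)\,\mathrm dt<\infty,\qquad \int\varphi=\infty .$$
Let $\Pi$ be a Poisson process with intensity $\varphi$, and let $X=\sum_{t\in\Pi}t$. Then $X$ has the i.d. law with Laplace transform $\exp\int(\mathrm e^{-\theta t}-1)\varphi(t)\,\mathrm dt$ (cf. [11]). With probability 1, $\Pi$ consists of a countable infinity of distinct points, and $0<X<\infty$. Put
$$\varrho(t)=t\varphi(t),\qquad h(v,x)=\mathbf 1\{x>0\}\,\varrho(x-v)/x .$$
For $s=(s_1,\dots,s_k)\in(0,\infty)^k$, write $|s|=s_1+\dots+s_k$. The set of ordered $k$-tuples of distinct points of $\Pi$ is denoted by $\Pi^{(k)}$. All integrands below are nonnegative, so sums and integrals may be interchanged freely.

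### 2.2. Mecke's formula and the density

The next lemma is a special case of the multivariate Mecke formula ([8]; [6, Chapter 4]). We include its short proof.

**Lemma 2.1.** *For $k\ge1$ and Borel $F\ge0$,*
$$\mathrm E\sum_{s\in\Pi^{(k)}}F(X-|s|,s)=\int \mathrm E[F(X,s)]\prod_{i=1}^k\varphi(s_i)\,\mathrm ds. \tag{2.1}$$

*Proof.* By monotone convergence, we may assume that $F(v,s)=0$ unless all $s_i>\varepsilon$, where $\varepsilon>0$ is such that $\lambda=\int_\varepsilon^\infty\varphi>0$. The points above $\varepsilon$ form an i.i.d. sample with density $\varphi/\lambda$ on $(\varepsilon,\infty)$ and size $L\sim\mathrm{Poisson}(\lambda)$, independent of the other points. Given $L=n+k$, they form $(n+k)!/n!$ tuples. Removing one tuple leaves an independent sample of size $n$, so each tuple contributes the mean
$$\lambda^{-k}\int\mathrm E[F(X,s)\mid L=n]\prod_{i=1}^k\varphi(s_i)\,\mathrm ds .$$
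Since $\mathrm P\{L=n+k\}\,(n+k)!/n!=\lambda^k\,\mathrm P\{L=n\}$, summing over $n\ge0$ gives (2.1). $\square$

For Borel $f\ge0$ we have $f(X)=\sum_{t\in\Pi}f(X)\,t/X$. Hence (2.1) with $k=1$ gives
$$\mathrm Ef(X)=\mathrm E\int_0^\infty f(X+t)\frac{\varrho(t)}{X+t}\,\mathrm dt=\int f(x)\,\mathrm E[h(X,x)]\,\mathrm dx .$$
Thus $X$ has the density
$$g(x):=\mathrm E[h(X,x)]\in[0,\infty]. \tag{2.2}$$
We use this version of the density from now on.

## 3. The series expansion

### 3.1. Main result

**Theorem 3.1.** *Let $\varphi$ be as in Section 2.1 and let $g$ be the density (2.2). Fix $r>0$, and for $k\ge1$ let*
$$h_k(v,x)=\int\mathbf 1\{v_1>r\}\,h(v,v_1)h(v_1,v_2)\cdots h(v_k,x)\,\mathrm dv_1\cdots\mathrm dv_k .$$
*Then, for every $x>0$,*
$$g(x)=\int_0^r g(v)\,\mathrm dv\Big[h(v,x)+\sum_{k=1}^\infty h_k(v,x)\Big]. \tag{3.1}$$

**Remark.** Theorem 3.1 of [2] asserts (3.1) for $x\in(r,M)$ when $g$ is locally bounded on $(0,M)$. It concerns the same version of the density. Indeed, [2] takes $g(x)=\int g(v)h(v,x)\,\mathrm dv$ at every $x>0$, which is (2.2). The right side of (3.1) is unaffected by changes of $g$ on a null set, so any other version satisfies (3.1) exactly where it agrees with (2.2).

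*Proof.* Given $\Pi$, delete its points one at a time, choosing at each step among the remaining points with probability proportional to size. Let $N\ge0$ be the number of deletions after which the remaining points first have sum at most $r$, and let $Z$ be that sum. Let $S=(S_1,\dots,S_N)$ list the deleted points *in reverse order*, so that $S_1$ is deleted last. For $k\ge1$, $v>0$ and $s\in(0,\infty)^k$, define, as in [2],
$$q_k(v,s)=\mathbf 1\{v+s_1>r\}\prod_{i=1}^k\frac{\varrho(s_i)}{v+s_1+\dots+s_i}.$$

**Lemma 3.1.** *With probability 1, $N<\infty$ and $X=Z+|S|$. For $0<v\le r$ and $k\ge1$,*
$$\mathrm P\{N=0,\,Z\in\mathrm dv\}=g(v)\,\mathrm dv,\qquad \mathrm P\{N=k,\,Z\in\mathrm dv,\,S\in\mathrm ds\}=g(v)\,q_k(v,s)\,\mathrm dv\,\mathrm ds. \tag{3.2}$$

*Proof of the lemma.* Condition on $\Pi$. As long as a point $t$ is present, each step deletes it with probability at least $t/X$. So almost surely every point is deleted at some step. Since $X<\infty$, the remaining sum decreases to 0, and $N<\infty$.

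The first formula holds because $N=0$ means $Z=X\le r$. Now let $k\ge1$, $s\in\Pi^{(k)}$ and $v=X-|s|$. The event $\{N=k,\,S=s\}$ occurs if and only if $v\le r<v+s_1$ and the first $k$ deleted points are $s_k,\dots,s_1$, in this order. The remaining sum just before $s_i$ is deleted is then $v+s_1+\dots+s_i$. Therefore
$$\mathrm P\{N=k,\,S=s\mid\Pi\}=\mathbf 1\{v\le r<v+s_1\}\prod_{i=1}^k\frac{s_i}{v+s_1+\dots+s_i},$$
and $Z=v$ on this event. Multiply by a Borel test function $f(v,s)\ge0$, sum over $s\in\Pi^{(k)}$, and take expectations by (2.1). Since $s_i\varphi(s_i)=\varrho(s_i)$, the result is the second formula. $\square$

To finish the proof of the theorem, put $v_i=v+s_1+\dots+s_i$. This substitution has Jacobian 1. It turns $q_k(v,s)$ into $\mathbf 1\{v_1>r\}\,h(v,v_1)\cdots h(v_{k-1},v_k)$, and $v+|s|$ into $v_k$. So (3.2) gives
$$\mathrm E[h(X,x);\,N=k]=\int_0^r g(v)\,h_k(v,x)\,\mathrm dv,\qquad k\ge0, \tag{3.3}$$
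where $h_0=h$. Since $N<\infty$, the left sides add up to $\mathrm E[h(X,x)]=g(x)$. $\square$

### 3.2. The remainder and local boundedness

By (3.3), the tail of the series after the term of index $n$ equals $\mathrm E[h(X,x);\,N>n]$. This is the remainder that is estimated in [2]. The first paragraph of the proof of Lemma 3.1 takes the place of that estimate.

The removal of local boundedness does enlarge the scope of the result. For example, let
$$\varphi(t)=\mathrm e^{-t}/(4t)+(t-1)^{-1/2}\,\mathbf 1\{1<t<2\},\qquad t>0.$$
On $(0,1)$, $g$ is almost everywhere a positive multiple of the gamma density with shape $1/4$. By (2.2), there are constants $c,c'>0$ such that for $1<x<2$,
$$g(x)\ge c\int_0^{x-1}v^{-3/4}(x-1-v)^{-1/2}\,\mathrm dv=c'(x-1)^{-1/4}.$$
So no version of $g$ is locally bounded on $(0,M)$ for any $M>1$, whereas (3.1) holds for all $x>0$.

## 4. Rejection sampling

### 4.1. Chi's procedure

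Fix $r>0$ and let $a=\mathrm P\{X\le r\}$. Then $a>0$, since otherwise all the measures in (3.2) would vanish. Let $p(v)=a^{-1}g(v)\mathbf 1\{v\le r\}$ be the density of $X$ given $X\le r$.

The procedure of [2] takes as input constants $C_{kj}\ge0$ and Borel functions $f_{kj}(v,s)$, for $k\ge1$ and $1\le j\le n_k$. It requires that
$$C:=1+\sum_{k,j}C_{kj}<\infty. \tag{4.1}$$
It also requires that, for each $k$ and each $v$ with $p(v)>0$, the functions $f_{kj}(v,\cdot)$ be probability densities on $(0,\infty)^k$ that are positive on disjoint sets and satisfy
$$q_k(v,s)\le\sum_jC_{kj}f_{kj}(v,s). \tag{4.2}$$

**Algorithm 4.1.** (*Algorithm 4.2 of* [2].)

1. Draw $V\sim p$. Independently draw a label, equal to $0$ with probability $1/C$ and to $(k,j)$ with probability $C_{kj}/C$.
2. If the label is $0$, return $V$.
3. If the label is $(k,j)$, draw $T\sim f_{kj}(V,\cdot)$ and an independent uniform variable $U$ on $(0,1)$. Return $V+|T|$ if $C_{kj}Uf_{kj}(V,T)\le q_k(V,T)$. Otherwise repeat from step 1 with fresh variables.

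The following statement contains Theorem 4.1 and Proposition 4.5 of [2], again without local boundedness.

**Theorem 4.1.** *Under the above requirements, the number of iterations of Algorithm 4.1 is geometric with mean $aC$, and the returned value has the law of $X$.*

*Proof.* In a single iteration, label $0$ is accepted with $V\in\mathrm dv$ with probability $C^{-1}p(v)\,\mathrm dv$. For $k\ge1$, some label $(k,j)$ is accepted with $(V,T)\in\mathrm dv\,\mathrm ds$ with probability
$$C^{-1}p(v)\sum_j\min\{C_{kj}f_{kj}(v,s),\,q_k(v,s)\}\,\mathrm dv\,\mathrm ds=C^{-1}p(v)\,q_k(v,s)\,\mathrm dv\,\mathrm ds .$$
The equality follows from (4.2), because at most one $f_{kj}(v,s)$ is positive. By Lemma 3.1, these measures together make up $(aC)^{-1}$ times the law of $(N,Z,S)$. Hence each iteration succeeds with probability $(aC)^{-1}$. Given success, the returned value has the law of $Z+|S|=X$. $\square$

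### 4.2. Existence of dominating functions

To obtain the reduction described in the Introduction [2, Proposition 4.2], it remains to see that (4.1) and (4.2) can always be met. Choose $\varepsilon>0$ and then $b>0$ such that
$$\int_0^\varepsilon\varrho<\frac r2,\qquad \int_\varepsilon^\infty\frac{\varrho(t)}{b\vee t}\,\mathrm dt<\frac12 .$$
Both choices are possible by dominated convergence. Let $w(t)=\varrho(t)/r$ for $t\le\varepsilon$, and $w(t)=\varrho(t)/(b\vee t)$ for $t>\varepsilon$. Then $W:=\int w$ lies in $(0,1)$.

**Proposition 4.1.** *The requirements of Algorithm 4.1 are met by*
$$n_k=1,\qquad C_{k1}=\mathrm e^{b/\varepsilon}W^k,\qquad f_{k1}(v,s)=\prod_{i=1}^k\frac{w(s_i)}{W}.$$
*Consequently, suppose that $\varphi$ is known explicitly, in the sense that we can evaluate $\varphi$ and $W$ and sample from $w/W$. If we can sample $X$ given $X\le r$, then we can sample $X$, with a finite expected number of iterations.*

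*Proof.* Condition (4.1) holds because $W<1$. For (4.2), we may assume $v+s_1>r$. Put $v_i=v+s_1+\dots+s_i$. If $s_i\le\varepsilon$, then $\varrho(s_i)/v_i\le w(s_i)$, because $v_i>r$. If $s_i$ is the $m$th coordinate exceeding $\varepsilon$, then $v_i\ge m\varepsilon\vee s_i$, and so
$$\frac{\varrho(s_i)}{v_i}=w(s_i)\,\frac{b\vee s_i}{v_i}\le w(s_i)\Big(\frac b{m\varepsilon}\vee1\Big).$$
With $n=\lfloor b/\varepsilon\rfloor$, the factors in parentheses have product at most $(b/\varepsilon)^n/n!\le\mathrm e^{b/\varepsilon}$. Thus $q_k(v,s)\le\mathrm e^{b/\varepsilon}\prod_iw(s_i)$, which is (4.2). The last assertion follows from Theorem 4.1. $\square$

This choice is meant only to establish existence. Designs adapted to particular Lévy densities, with bounds on their cost, are given in [2, Sections 5 and 6].
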